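# Path differentiable functions form the largest smoothly closed class for the generalized gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ermoliev and Norkin proved that the generalized gradient method has stationary cluster points on a class of nonsmooth functions closed under maximum, minimum, smooth transformations and expectation. For bounded unconstrained runs, their conclusion is now known for all path differentiable functions. We prove the converse. Let a class of locally Lipschitz functions contain the $C^1$ functions and be closed under linear combinations and $C^1$ substitutions. If every bounded run on this class has a Clarke stationary cluster point, then all its members are path differentiable.

Two stochastic forms of the converse are also proved. The first uses expectation and one auxiliary path differentiable function. For prescribed regular steps and a prescribed noise bound, the method then fails from a ball of starting points, for every noise sequence. The second uses a particular selection of sampled subgradients. The method then fails almost surely, from every starting point and for all Robbins–Monro steps.

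**Key words:** stochastic gradient method, generalized differentiable function, path differentiable function, conservative field, converse theorem.

## 1 Introduction

Consider the problem

$$\text{minimize } [F(x)=\mathbf E\,\varphi(x,\theta)],\qquad x\in R^n, \tag{1}$$

with a locally Lipschitz function $F$, and the method

$$x^{k+1}=x^k-\rho_k(g^k+e^k),\qquad g^k\in\partial F(x^k). \tag{2}$$

Here $\partial F$ is the Clarke subdifferential, $e^k$ is noise, and the steps satisfy $\rho_k>0$, $\rho_k\to0$, $\sum\rho_k=\infty$. Put $X^*=\{x:0\in\partial F(x)\}$. Under the usual conditions on steps and noise, Ermoliev and Norkin [9] established the following property, also for a projected and averaged form of (2).

**(C)** *The cluster points of the run with the least value of $F$ belong to $X^*$, and the cluster values of $F(x^k)$ form an interval in $F(X^*)$.*

Their objectives are generalized differentiable in the sense of Norkin [11]. The strength of this class is its calculus: once the elementary blocks of a model belong to it, so does the model. It is therefore natural to ask which blocks any theorem of this kind can admit.

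Sufficient conditions have been extended considerably. Davis, Drusvyatskiy, Kakade and Lee [8] showed that the analysis only needs a chain rule along curves. Bolte and Pauwels [4] called functions with this rule path differentiable and developed their calculus. Bolte, Le and Pauwels [3] treated expectations and showed that Norkin's class is included. In the other direction, Daniilidis and Drusvyatskiy [7] constructed particular Lipschitz functions on which subgradient dynamics fail. Such examples leave open whether the path differentiable class can be enlarged.

We show that it cannot. **Every** locally Lipschitz function $f$ that is not path differentiable generates problems with bounded runs having no stationary cluster point.

- Theorem 4.1 uses four $C^1$ substitutions into $f$ and a $C^1$ term. The run uses exact gradients. The objective depends on the prescribed nonincreasing steps, and the starting point is chosen.
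- Theorem 5.1 also uses expectation and a Lipschitz function that is smooth outside one point. For prescribed regular steps and a prescribed noise bound, failure occurs from a ball of starting points and for every noise sequence. The objective is $C^1$ near each iterate.
- Theorem 5.2 gives one problem, with a strongly convex quadratic $F$, on which a particular selection of sampled subgradients fails for all starting points and all Robbins–Monro steps.

The sufficiency of path differentiability is known and is recalled only for completeness. To our knowledge the converse statements are new.

Section 2 gives an example from risk theory. Section 3 describes the class and extracts a test curve from any function outside it. Sections 4 and 5 treat the deterministic and stochastic methods, and Section 6 discusses what remains open.

## 2 A Lipschitz block in a ruin problem

In the two-period model of [9], an insurer with capital $x_1$, premium $x_2$ and retention level $x_3$ faces a random claim $Y$. Perturb the reserve by an independent random variable with bounded density and distribution function $f$. The probability of ruin is then

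$$\mathbf E\, f\big(\min\{Y,x_3\}-x_1-x_2\big).$$

The block $f$ is Lipschitz. If its density is continuous almost everywhere, then $f$ is path differentiable, and so are the models assembled from it. If the density is uniform on a Cantor set of positive measure, then $f$ is not path differentiable. Our results show that no class with a calculus and with property (C) can contain this second block. They do not assert that every individual model containing it fails.

## 3 Path differentiable functions

We use the sum and chain rules for $\partial f$ as inclusions. We also use the gradient formula [6, Theorem 2.5.1]: if $Z$ is a set of full measure on which $f$ is differentiable, then $\partial f(\zeta)$ is the convex hull of the limits of $\nabla f$ along sequences in $Z$ tending to $\zeta$.

**Definition 3.1** (Valadier [13], Borwein and Moors [5], Bolte and Pauwels [4]). *A locally Lipschitz function $f:R^m\to R$ is path differentiable if for every Lipschitz curve $\gamma$ and almost every $s$*

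$$(f\circ\gamma)'(s)=\langle g,\gamma'(s)\rangle\quad\text{for all } g\in\partial f(\gamma(s)). \tag{3}$$

For any locally Lipschitz $f$, the equality in (3) holds almost everywhere for at least one $g$. Hence $f$ is path differentiable exactly when the *width*

$$w_\gamma(s)=\max\{\langle g-g',\gamma'(s)\rangle:\ g,g'\in\partial f(\gamma(s))\}$$

vanishes almost everywhere for every Lipschitz curve.

**Example 3.1** *A Lipschitz function that is $C^1$ outside the origin is path differentiable, since $\gamma'=0$ almost everywhere on $\{s:\gamma(s)=0\}$.*

**Definition 3.2** *A class of locally Lipschitz functions, of any numbers of variables, is smoothly closed if it contains the $C^1$ functions, is closed under linear combinations, and contains $f\circ\Phi$ whenever it contains $f$ and $\Phi$ is a $C^1$ map.*

Path differentiable functions form such a class. They are also closed under composition, maximum and minimum [4], and under expectation of jointly measurable integrable families with integrable local Lipschitz constants [3].

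The next statement combines the method of [1], [8] with the level-crossing argument of [9]. Write $t_k=\sum_{l<k}\rho_l$.

**Proposition 3.1** *Let $D$ be upper semicontinuous with nonempty convex compact values. Suppose that for some $c_0>0$ every solution of $\dot x\in-D(x)$ satisfies*

$$(F\circ x)'\le-c_0\|\dot x\|^2\quad\text{a.e.} \tag{4}$$

*Then every bounded run (2) with $g^k\in D(x^k)$ and convergent $\sum\rho_ke^k$ has property (C), with $X^*=\{x:0\in D(x)\}$. In particular, this holds for path differentiable $F$ and $D=\partial F$.*

**Proof.** Interpolate the run linearly at the times $t_k$, and let $x^{k_s}\to y$. By [1], a subsequence of the paths started at $t_{k_s}$ converges locally uniformly to a solution $x(\cdot)$ with $x(0)=y$. All its points are cluster points. If $F(x(t))\ge F(y)$ for some $t>0$, then (4) makes the solution constant on $[0,t]$, so $y\in X^*$. This applies whenever $y$ minimizes $F$ over the cluster set.

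Since $x^{k+1}-x^k\to0$, the cluster values form an interval $[a,b]$. Let $a<c<c'<b$. There are indices $k_s<n_s$, tending to infinity, with

$$F(x^{k_s})\le c<F(x^k)\quad(k_s<k\le n_s),\qquad F(x^{n_s})\ge c'.$$

The times $t_{n_s}-t_{k_s}$ are bounded away from zero. By the first paragraph, a cluster point of $x^{k_s}$ is stationary, and its value is $c$. The stationary cluster points form a compact set, so $[a,b]\subset F(X^*)$. Finally, (3) gives (4) with $c_0=1$. □

From now on $f:R^m\to R$ is locally Lipschitz and **not** path differentiable. For a $2\pi$-periodic set $E\subset R$, let $\mu(E)$ be the fraction of a period that it occupies.

**Lemma 3.1** *For every $\eta\in(0,1)$ there are an even $2\pi$-periodic $C^1$ curve $\gamma$, a closed $2\pi$-periodic set $E$ with $\mu(E)\ge1-\eta$, and $M>0$, such that $Mw_\gamma=1$ on $E$.*

*Moreover, let $Z$ be a set of full measure on which $f$ is differentiable. For every $s\in E$ and $\epsilon>0$ there are $\zeta^+,\zeta^-\in Z$ with*

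$$\|\zeta^\pm-\gamma(s)\|<\epsilon,\qquad \big|M\langle\nabla f(\zeta^+)-\nabla f(\zeta^-),\gamma'(s)\rangle-1\big|<\epsilon. \tag{5}$$

**Proof.** Some Lipschitz curve has positive width on a set of positive measure. Outside a set of arbitrarily small measure, it agrees, together with its derivative, with a $C^1$ curve $\gamma_1:R\to R^m$ [10, Section 6.6]. By Lusin's theorem, the restriction of $w_{\gamma_1}$ to some compact set of positive measure is positive and continuous.

Extend this restriction to a continuous function $\bar w$ on $R$, bounded above and away from zero, and take $\int\bar w$ as a new parameter. We obtain a $C^1$ curve $\gamma_2$ with width $1$ on a compact set $S$ of positive measure.

Choose an interval $J$ in which $S$ has relative measure greater than $1-\eta/2$. Take the even $2\pi$-periodic triangular wave that runs across $J$ and back. Round its corners symmetrically, inside open intervals of total fraction $\eta/2$, to get a $C^1$ function $\Lambda$. Put $\gamma=\gamma_2\circ\Lambda$, and let $E$ consist of the points $s$ outside these intervals with $\Lambda(s)\in S$. Then $\mu(E)\ge1-\eta$ and $w_\gamma=|J|/\pi$ on $E$, so $M=\pi/|J|$ serves.

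A linear function attains its extrema over $\partial f(\gamma(s))$ at limits of gradients along $Z$. This gives (5). □

## 4 Deterministic generalized gradient method

Consider the procedure

$$x^{k+1}=x^k-\rho_kg^k,\qquad g^k\in\partial F(x^k), \tag{6}$$

$$0<\rho_{k+1}\le\rho_k,\qquad \rho_k\to0,\qquad \sum\rho_k=\infty. \tag{7}$$

**Remark 4.1** *Prescribing gradients at isolated iterates by small local modifications is familiar from resisting-oracle arguments, for example [14]. Here the modifications have to be produced by the given $f$, and they are available only on $E$, which may be nowhere dense.*

**Theorem 4.1** *Let $f$ be locally Lipschitz and not path differentiable. Let $Z$ be a set of full measure on which $f$ is differentiable, and let the steps satisfy (7). Then there are $C^1$ maps $\Phi_1^\pm,\Phi_2^\pm:R^3\to R^m$, a $C^1$ function $p$ and $M>0$ such that*

$$F=p+M(f\circ\Phi_1^+-f\circ\Phi_1^-)-M(f\circ\Phi_2^+-f\circ\Phi_2^-) \tag{8}$$

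*has a bounded run $x^{k+1}=x^k-\rho_k\nabla F(x^k)$ with the following properties. All points $\Phi_j^\pm(x^k)$ lie in $Z$, and $\operatorname{dist}(0,\partial F(x))\ge1/12$ at every cluster point $x$.*

Since $Z$ is arbitrary, the theorem applies to the chain rule with any differentiation routine for $f$ that is correct almost everywhere. Together with Proposition 3.1 it gives the characterization.

**Corollary 4.1** *For a smoothly closed class the following are equivalent.*

1. *All its members are path differentiable.*
2. *On every member, every bounded run (2) with convergent $\sum\rho_ke^k$ has property (C).*
3. *For some sequence (7), every bounded run (6) on every member has a stationary cluster point.*

We construct the run first and the objective afterwards. Use cylindrical coordinates $(r,\phi,z)$ with unit vectors $e_r,e_\phi,e_z$, and put

$$u_1=4\phi+r-3z,\qquad u_2=5\phi+r-z.$$

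These functions are defined modulo $2\pi$. Take $\gamma,E,M$ from Lemma 3.1 with $\eta=1/400$. The run will fall vertically, except that it may rise along a helix when both $u_j$ lie in $E$. The coefficients are chosen so that both $u_j$ increase under both motions.

**Lemma 4.1** *There are a bounded sequence $x^k$, whose radii decrease strictly to $1$, and numbers $\kappa_k\in\{0,1\}$, such that $\kappa_k=1$ only if $u_1(x^k),u_2(x^k)\in E$, and*

$$(x^{k+1}-x^k)/\rho_k=-e_z+\kappa_k\nabla(u_2-u_1)(x^k)+o(1). \tag{9}$$

**Proof.** By the Lebesgue density theorem and Egorov's theorem, there is a closed periodic set $E'\subset E$ with $\mu(E')\ge1-2\eta$ on which the density of $E$ tends to $1$ uniformly. Consequently

$$\sup\{\operatorname{dist}(s,E):\ \operatorname{dist}(s,E')\le5\rho\}=o(\rho)\quad\text{as }\rho\to0. \tag{10}$$

Put $r_k=1+\sum_{l\ge k}2^{-l}\rho_l$, and regard $\phi$ as a real variable. For fixed $r$, the affine map $(\phi,z)\mapsto(u_1,u_2)$ is invertible. Call an index $k$ *good* if both $u_j(x^k)$ lie in $E$. Start at a large index $k_0$, from a point that makes it good. The earlier points are arbitrary with radii $r_k$, and have $\kappa_k=0$.

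For $k\ge k_0$, set $\kappa_k=1$ exactly when $k$ is good and $z_k\le0$. Replace $r_k$ by $r_{k+1}$, and add to $(\phi,z)$ the vector $\rho_k(1,1)$ if $\kappa_k=1$, or $\rho_k(0,-1)$ if $\kappa_k=0$. If both new values $u_j$ are within $5\rho_{k+1}$ of $E'$, correct $(\phi,z)$ so that they move to nearest points of $E$. This defines $x^{k+1}$.

By (10) the correction is $o(\rho_k)$. Since $r_k\to1$ and $\nabla(u_2-u_1)=e_\phi/r+2e_z$, relation (9) follows.

It remains to bound $z_k$. Up to $o(\rho_k)$, the increment of $(u_1,u_2)$ is $\rho_k(1,4)$ or $\rho_k(3,1)$. For large $k_0$, therefore, each $u_j$ increases by an amount in $[\rho_k/2,5\rho_k]$. Also, the increment of $z$ is within $\rho_k/10$ of $(2\kappa_k-1)\rho_k$.

If $k$ is not good, no correction was made at $x^k$. So for some $j$ the value $u_j(x^k)$ is farther than $5\rho_k$ from $E'$, and the interval $[u_j(x^k),u_j(x^{k+1})]$ misses $E'$.

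Consider consecutive indices whose steps sum to $T$. Each $u_j$ sweeps monotonically an interval of length at most $5T$, whose part outside $E'$ has measure at most $2\eta(5T+2\pi)$. Hence the steps at indices that are not good sum to at most

$$8\eta(5T+2\pi)\le T/10+1.$$

If $z_k\le0$ at all these consecutive indices, every good step rises, and the total change of $z$ is at least

$$0.9\,T-2(T/10+1)\ge-2.$$

Thus $z_k$ is bounded below. It is bounded above because it decreases whenever it is positive. □

**Proof of Theorem 4.1.**

$1^0$. The radii $r_k$ are distinct and decrease to $1$. So the points $x^k$ are centers of disjoint closed balls that miss the cylinder $r=1$, with radii $\delta_k\to0$. Choose smooth functions $0\le\chi_k\le1$ supported in these balls, equal to $1$ near $x^k$, with $\|\nabla\chi_k\|\le3/\delta_k$.

Let $\epsilon_k=2^{-k}\delta_k$. If $\kappa_k=1$, choose $\zeta_{jk}^\pm$ by (5), with $s=u_j(x^k)$ and $\epsilon=\epsilon_k$. If $\kappa_k=0$, take $\zeta_{jk}^+=\zeta_{jk}^-\in Z$ within $\epsilon_k$ of $\gamma(u_j(x^k))$. Define

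$$\Phi_j^\pm(x)=\psi(r)\,\gamma(u_j(x))+\sum_k\chi_k(x)\big[\zeta_{jk}^\pm-\gamma(u_j(x^k))\big],$$

where $\psi$ is smooth, vanishes near $0$, and equals $1$ for $r\ge1/2$. The terms of the series have disjoint supports and $C^1$ norms tending to zero. Hence the series converges in $C^1$.

$2^0$. We have $\Phi_j^\pm(x^k)=\zeta_{jk}^\pm$. So $G_j=M(f\circ\Phi_j^+-f\circ\Phi_j^-)$ is differentiable at $x^k$, and by (5)

$$\nabla G_j(x^k)=(\kappa_k+o(1))\nabla u_j(x^k).$$

By (9), the vectors

$$b_k=(x^k-x^{k+1})/\rho_k-e_z-\nabla(G_1-G_2)(x^k)$$

tend to zero. Therefore

$$p(x)=z+\sum_k\chi_k(x)\langle b_k,x-x^k\rangle$$

is $C^1$. The function $F=p+G_1-G_2$ satisfies $x^{k+1}=x^k-\rho_k\nabla F(x^k)$ for every $k$.

$3^0$. Every cluster point $x$ lies on the cylinder, where all the series vanish together with their derivatives. The chain rule gives

$$\partial F(x)\subset e_z+\operatorname{span}\{\nabla u_1(x),\nabla u_2(x)\}.$$

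The vector $\nu=11e_r-2e_\phi+e_z$ is orthogonal to both gradients. Thus $\langle g,\nu\rangle=1$ for all $g\in\partial F(x)$, and $\|g\|\ge1/\sqrt{126}>1/12$. □

It is essential that $f$ may occur more than once. The next statement shows that a converse based on smooth perturbations of a single copy of $f$ is false.

**Proposition 4.1** *Let $S\subset R$ be compact, nowhere dense and of positive measure, and let $h=\operatorname{dist}(\cdot,S)$. Then $h$ is not path differentiable. Nevertheless, for all $C^1$ functions $u,p:R^n\to R$ and all $\beta\in R$, the objective $F=p+\beta\,h\circ u$ satisfies (4) with $D=\partial F$ and $c_0=1/2$.*

**Proof.** At almost every point of $S$ we have $\partial h=[-1,1]$, which proves the first assertion.

A solution of $\dot x\in-\partial F(x)$ has the form $\dot x=-\nabla p-\lambda\nabla u$ with $\lambda\in\beta\,\partial h(u)$. If $h$ is affine near $u(x(t))$, or if $\dot u=0$, then $(F\circ x)'=-\|\dot x\|^2$. The endpoints and midpoints of the gaps of $S$ form a countable set, and $\dot u=0$ almost everywhere on its preimage.

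It remains to consider times $t$ at which $u\in S$ is not an endpoint of a gap and $\dot u\ne0$. By symmetry, assume $\dot u>0$. Then $u$ crosses complete gaps upwards at times arbitrarily close to $t$. On one half of each gap, $\lambda=|\beta|$. So $-\langle\nabla p,\nabla u\rangle>|\beta|\,\|\nabla u\|^2$ at times tending to $t$. By continuity, at time $t$,

$$\nabla p=-\alpha\nabla u+q,\qquad q\perp\nabla u,\qquad\alpha\ge|\beta|.$$

Since $h\circ u\circ x$ is minimal at $t$, its derivative vanishes there. As $0\le\alpha-\lambda\le2\alpha$,

$$(F\circ x)'=\langle\nabla p,\dot x\rangle=-\alpha(\alpha-\lambda)\|\nabla u\|^2-\|q\|^2\le-\tfrac12\|\dot x\|^2.\qquad\square$$

## 5 Stochastic generalized gradient method

Now consider (2) under the conditions

$$\|e^k\|\le\sigma,\qquad \rho_{k+1}\le\rho_k\le2\rho_{k+1},\qquad \sum\rho_k=\infty,\qquad\sum\rho_k^2<\infty. \tag{11}$$

They include the steps $\rho_k=\rho_0(k+1)^{-\alpha}$ with $1/2<\alpha\le1$. For martingale noise, $\sum\rho_ke^k$ converges almost surely, so Proposition 3.1 applies to path differentiable objectives.

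**Remark 5.1** *Randomization is known to remove artificial subgradients located on null sets; see [9, Remark 4.2], [2], [3]. The run in Theorem 4.1 visits specially prepared points. One might therefore hope that noise and a random start allow the path differentiable class to be enlarged. The next theorem excludes this for bounded noise and for classes closed under composition and expectation.*

**Theorem 5.1** *Let $f$ be locally Lipschitz and not path differentiable, and fix $\sigma$ and steps satisfying (11). Write $x=(u,\xi_1,a_1,\xi_2,a_2,y,v)\in R^{10}$, with $y\in R^3$ and $v\in R^2$. There is an objective*

$$F(x)=p(x)+Q\big(H(u+\xi_1,a_1),\,H(u+\xi_2,a_2),\,\xi_1,a_1,\xi_2,a_2,y\big) \tag{12}$$

*in which:*

- *$p$ is $C^\infty$;*
- *$Q$ is Lipschitz and $C^\infty$ outside the origin, hence path differentiable;*
- *$H$ is a constant multiple of $\mathbf E[f(\Phi^+(\cdot,\theta))-f(\Phi^-(\cdot,\theta))]$, for maps $\Phi^\pm(\cdot,\theta)$ uniformly bounded in $C^1$.*

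*There is also an open ball $B$ with the following property. For every $x^0\in B$ and every sequence $\|e^k\|\le\sigma$, the run (2) is bounded, $F$ is $C^1$ near each iterate, and $\operatorname{dist}(0,\partial F(x))\ge1$ at every cluster point $x$.*

The construction works like a ratchet. The function $H$ has small "teeth", near which it behaves like its first argument. Two "pawls" $(u+\xi_l,a_l)$ take turns resting on a tooth. Through the resting pawl, $Q$ holds $u$ near a prescribed moving position. The variable $y$ is a clock that identifies the current step.

**Lemma 5.1** *Call the points $(j2^{-i},2^{-i})$, with $j$ an integer, the teeth of level $i\ge0$. There are a Lipschitz function $H(s,a)$ of the form stated in Theorem 5.1 and numbers $\delta_i>0$ such that $H(s,0)=0$ and, within distance $\delta_i$ of every tooth of level $i$, the function $H$ is $C^1$ and*

$$\|\nabla H-(1,0)\|\le2\cdot4^{-i}. \tag{13}$$

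**Proof.** Take $\gamma,E,M$ from Lemma 3.1 with $\eta=1/2$. Let $b$ have a smooth density supported in the unit ball of $R^m$, and put $f_\tau(\zeta)=\mathbf Ef(\zeta+\tau b)$. At points of differentiability, $\nabla f_\tau\to\nabla f$ as $\tau\to0$. So by (5), for each $s\in E$ there are vectors $d^\pm$ and $\tau>0$, all of size less than $4^{-i}$, with

$$\big|M\langle\nabla f_\tau(\gamma(s)+d^+)-\nabla f_\tau(\gamma(s)+d^-),\gamma'(s)\rangle-1\big|<4^{-i}. \tag{14}$$

For fixed $d^\pm,\tau$ this condition is open in $s$. By compactness, it can be satisfied on all of $E$ by periodic Borel functions $d_i^\pm(s),\tau_i(s)$ taking finitely many values. Set these functions equal to zero outside $E$.

For a tooth $P=(s_P,2^{-i})$, take a smooth function $0\le\chi_P\le1$ supported within $2^{-i}/8$ of $P$, equal to $1$ within $2^{-i}/16$ of $P$, with gradient $O(2^i)$. These supports are disjoint. Let $\theta=(\vartheta,b)$, with $\vartheta$ uniform on $[0,2\pi)$ and independent of $b$. Define

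$$\Phi^\pm(s,a,\theta)=\gamma(s+\vartheta)+\sum_i\ \sum_{P\text{ of level }i}\chi_P(s,a)\big[d_i^\pm(s_P+\vartheta)+\tau_i(s_P+\vartheta)\,b\big],$$

$$H=\frac{M}{\mu(E)}\,\mathbf E\,[f(\Phi^+)-f(\Phi^-)].$$

The sum at level $i$ has $C^1$ norm $O(2^{-i})$, uniformly in $\theta$. Thus the maps are uniformly bounded in $C^1$, and $H$ is Lipschitz. The two maps coincide for $a=0$, so $H(s,0)=0$.

Near a tooth $P$ of level $i$, the contributions with $s_P+\vartheta\notin E$ cancel. Hence $H(s_P+h,a)$ is the average, over $s\in E\cap[0,2\pi)$, of

$$M\big[f_{\tau_i(s)}(\gamma(s+h)+d_i^+(s))-f_{\tau_i(s)}(\gamma(s+h)+d_i^-(s))\big].$$

This average is a $C^1$ function of $h$ that depends neither on $a$ nor on the tooth of level $i$. By (14), its derivative at zero is within $4^{-i}$ of $1$. Continuity gives (13). □

**Lemma 5.2** *Under (11) there are points $\bar y^k\to0$ in $R^3$ such that*

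$$\|\bar y^{k+1}-\bar y^k\|\le2\rho_k,\qquad\|\bar y^k-\bar y^l\|\ge\max(\rho_k,\rho_l)\quad(k\ne l).$$

**Proof.** Group together the indices with $2^{-j-1}<\rho_k\le2^{-j}$. Since $\sum\rho_k^2<\infty$, this group has $N_j=O(4^j)$ elements.

Place the points of a nonempty group on a grid of mesh $2^{-j}$. Traverse a horizontal square with $\lceil N_j^{1/3}\rceil$ points on each side, row by row in alternating directions. Then move one mesh up, traverse the next square in reverse order, and continue until the group is exhausted. Move up by $2^{-j}$ to begin the next group.

Both inequalities follow from this construction. Each group has diameter $O(2^{-j/3})$, and these bounds are summable. So the points converge, and we translate their limit to zero. □

**Proof of Theorem 5.1.**

$1^0$. *Constants.* Put $R=20(\sigma+3)$ and $c(t)=R\cos t$. Choose a smooth function $\psi$ with $\psi(s)=s^2/2$ for $|s|\le3R$ and $|\psi'|\le4R$ everywhere. For the moment let

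$$p(x)=\psi(u-v_1)+2\psi(u-v_2).$$

Write $x=(w,v)$ with $w\in R^8$. Let $\Theta(w)\in R^9$ be the argument of $Q$ in (12), with $H$ from Lemma 5.1, and let $L\ge1$ be a Lipschitz constant of $\Theta$. Put $A=2(\sigma+12R+1)$. We shall choose a level $i_0$ and then an index $k_0$. Until step $5^0$, only indices $k\ge k_0$ are considered.

$2^0$. *The planned motion.* Divide $[t_{k_0},\infty)$ into consecutive slots $I_1,I_2,\ldots$, where $I_n$ has length $2^{-i(n)}$. We require that $i(1)=i_0$, that $i(n+1)-i(n)\in\{0,1\}$, that $i(n)\to\infty$, and that

$$3A\rho_k\le\delta_{i(n)}\quad\text{whenever }t_k\in I_n. \tag{15}$$

This is possible if $3A\rho_{k_0}\le\delta_{i_0}$: remain at each level for at least one unit of time, and until the steps are small enough for the next level.

Let $P_n$ be a tooth of level $i(n)$ whose first coordinate is within $2^{-i(n)}$ of $c(\inf I_n)$. Define paths $(s_l(t),a_l(t))$, $l=1,2$, as follows. The path with $l\equiv n\pmod 2$ rests at $P_n$ during $I_n$, and moves uniformly to $P_{n+2}$ during $I_{n+1}$. During $I_1$ the second path waits at $P_2$. Put $\xi_l(t)=s_l(t)-c(t)$.

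We have $\|P_{n+2}-P_n\|\le(2R+3)2^{-i(n)}$ and $|I_{n+1}|\ge2^{-i(n)-1}$. So the Lipschitz constants of $\xi_l,a_l$ are bounded in terms of $R$ alone. These four functions tend to zero. Set

$$W^k=\big(c(t_k),\,\xi_1(t_k),\,a_1(t_k),\,\xi_2(t_k),\,a_2(t_k),\,8LA\bar y^k\big),\qquad q^k=\Theta(W^k).$$

By Lemmas 5.1 and 5.2,

$$q^k\to0,\qquad\|q^k-q^j\|\ge4LA(\rho_k+\rho_j)\quad(k\ne j),\qquad\|W^{k+1}-W^k\|\le K\rho_k, \tag{16}$$

where $K$ depends only on $R,L,A$. Choose $i_0$ so that $\epsilon=3\cdot4^{-i_0}$ satisfies $\epsilon(3A+K)\le1$. Then choose $k_0\ge1$ with $3A\rho_{k_0}\le\delta_{i_0}$ and $(2A+R)\rho_{k_0}\le1$.

$3^0$. *The function $Q$.* For $t_k\in I_n$, let $l\equiv n\pmod 2$ and define the linear map

$$J_k(h_1,h_2,\xi_1,a_1,\xi_2,a_2,y)=(h_l-\xi_l,\ \xi_1,a_1,\xi_2,a_2,y).$$

Let $\chi$ be smooth, equal to $1$ on the ball of radius $2$ and to $0$ outside the ball of radius $3$. Put

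$$Q(q)=\sum_{k\ge k_0}\chi\Big(\frac{q-q^k}{LA\rho_k}\Big)\,\frac{\|W^k-W^{k+1}+J_k(q-q^k)\|^2}{2\rho_k}.$$

By (16), the terms have disjoint supports that accumulate only at the origin. Their sizes are $O(\rho_k)$, and their gradients are uniformly bounded. Hence $Q$ is Lipschitz, has compact support, and is $C^\infty$ outside the origin.

On the ball $\|w-W^k\|<2A\rho_k$ we have

$$Q(\Theta(w))=\frac{\|T_k(w)-W^{k+1}\|^2}{2\rho_k},\qquad T_k(w)=W^k+J_k(\Theta(w)-q^k).$$

The map $T_k$ involves $H$ only through the resting pawl. By (15), that pawl stays within $\delta_{i(n)}$ of $P_n$ on this ball. So (13) shows that $T_k$ is $C^1$ there, with $T_k(W^k)=W^k$ and $\|DT_k-I\|\le\epsilon$. For $\|w-W^k\|\le A\rho_k$ it follows that

$$\begin{aligned}\|w-\rho_k\nabla(Q\circ\Theta)(w)-W^{k+1}\|&\le\|w-T_k(w)\|+\epsilon\,\|T_k(w)-W^{k+1}\|\\&\le\epsilon(3A+K)\rho_k\le\rho_k.\end{aligned}$$

The noise and $\nabla_wp$ together contribute at most $(\sigma+12R)\rho_k$ to the step. Since $\rho_k\le2\rho_{k+1}$, the inequality

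$$\|w^k-W^k\|\le A\rho_k \tag{17}$$

passes from $k$ to $k+1$, for every admissible $e^k$.

$4^0$. *Absence of stationary cluster points.* The periodic solutions of $V_j'=j(c-V_j)$, $j=1,2$, are

$$V_1=\tfrac R2(\cos t+\sin t),\qquad V_2=\tfrac R5(4\cos t+2\sin t).$$

They satisfy $|V_j|,|V_j''|\le R$. Let $d_j^k=v_j^k-V_j(t_k)$, and suppose that (17) holds together with

$$|d_j^k|\le\sigma+1,\qquad j=1,2. \tag{18}$$

Then $|u^k-v_j^k|\le2R+\sigma+2<3R$, so the derivative of $F$ in $v_j$ equals $j(v_j^k-u^k)$. Therefore

$$|d_j^{k+1}|\le(1-j\rho_k)|d_j^k|+\rho_k\big(\sigma+(2A+R)\rho_k\big)\le\sigma+1.$$

Thus (17) and (18) persist once they hold at $k_0$, and the run is bounded.

At a cluster point there is a $t$ with $u=c(t)$ and $|v_j-V_j(t)|\le\sigma+1$. Now

$$c-V_1=\tfrac R2(\cos t-\sin t),\qquad c-V_2=\tfrac R5(\cos t-2\sin t).$$

If both brackets had modulus at most $1/4$, we would have $|\sin t|\le1/2$ and $|\cos t|\le3/4$, which is impossible. So for some $j$,

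$$|u-v_j|\ge R/20-\sigma-1=2.$$

The second term of (12) does not depend on $v$. Hence every element of $\partial F$ at the cluster point has $v_j$-component $j(v_j-u)$, and so has norm at least $2$.

$5^0$. *The first steps.* Put $X^{k_0}=(W^{k_0},V_1(t_{k_0}),V_2(t_{k_0}))$. Choose disjoint closed balls of radius $\sigma\rho_0+1$, with centers $X^0,\ldots,X^{k_0-1}$. Place them where $\|y\|$ is so large that they are separated from the support of $Q\circ\Theta$ and from all points satisfying (17).

Modify $p$ smoothly near these balls so that it equals $\|x-X^{k+1}\|^2/(2\rho_k)$ on the $k$-th ball. A step from that ball ends at $X^{k+1}-\rho_ke^k$. Let $B$ be the interior of the first ball. Every run started in $B$ satisfies

$$\|x^{k_0}-X^{k_0}\|\le2\sigma\rho_{k_0}\le A\rho_{k_0}\le1,$$

which gives (17) and (18) at $k_0$. □

The objectives (8) and (12) depend on the steps. This dependence disappears if, as in [9], the method may use any sampled generalized gradient allowed by the chain rule. For a random function

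$$\varphi(x,\theta)=p(x)+C\sum_{j=1}^2f\big(\gamma(\ell_j(x)+\theta)\big) \tag{19}$$

with linear forms $\ell_j$, that rule gives the set

$$\bar\partial\varphi(x,\theta)=\nabla p(x)+C\sum_{j=1}^2\big\langle\partial f(\gamma(s_j)),\gamma'(s_j)\big\rangle\nabla\ell_j,\qquad s_j=\ell_j(x)+\theta.$$

**Theorem 5.2** *Let $f$ be locally Lipschitz and not path differentiable. There is a function (19) on $R^4$, with $\gamma$ of class $C^1$ and $\theta$ uniform on $[0,2\pi)$, whose expectation is a strongly convex quadratic. It has a Borel selection $g(x,\theta)\in\bar\partial\varphi(x,\theta)$ with the following property.*

*For every $x^0$, all positive steps with $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$, and independent samples $\theta_k$, the run $x^{k+1}=x^k-\rho_kg(x^k,\theta_k)$ is bounded. Almost surely, none of its cluster points satisfies even the relaxed condition $0\in\mathbf E\,\bar\partial\varphi(x,\theta)$.*

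**Proof.** Identify $x$ with a pair of complex numbers $(y,w)$. Take $\gamma$ from Lemma 3.1, and put

$$p=\tfrac12|y|^2+|w|^2,\qquad\ell_1+i\ell_2=y+w.$$

By periodicity, $\mathbf E\varphi=p+\text{const}$. Every element of $\bar\partial\varphi$ has the form $(y+\omega,\,2w+\omega)$ with $\omega$ uniformly bounded. Hence all runs are bounded, and the relaxed condition implies $y=2w$.

Choose periodic Borel selections $g^+(s),g^-(s)\in\partial f(\gamma(s))$ that maximize and minimize $\langle g,\gamma'(s)\rangle$. Since $\gamma$ is even, the means of $\langle g^\pm,\gamma'\rangle$ over a period are $\pm\beta$. Here $2\beta$ is the mean width, so $\beta>0$. Put $C=2/\beta$.

Let $n(y)=y/|y|$, with $n(0)=1$, and write $(1+i)n(y)=\lambda_1+i\lambda_2$. In the $j$-th term select

$$\Big(\frac12-\frac{\lambda_j}4\Big)g^+(s_j)+\Big(\frac12+\frac{\lambda_j}4\Big)g^-(s_j).$$

This is a convex combination because $|\lambda_j|\le\sqrt2$. It gives $\mathbf E\omega=-(1+i)n(y)$, so the mean dynamics are

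$$\dot y=-y+(1+i)n(y),\qquad\dot w=-2w+(1+i)n(y). \tag{20}$$

Projecting $y^{k+1}$ on $n(y^k)$ gives

$$|y^{k+1}|\ge(1-\rho_k)|y^k|+\rho_k+\rho_km_k,$$

where the $m_k$ are bounded martingale differences. Almost surely the tails $S_k=\sum_{l\ge k}\rho_lm_l$ exist and tend to zero. The numbers $b_k=|y^k|+S_k$ satisfy $b_{k+1}\ge(1-\rho_k)b_k+\rho_k(1+S_k)$. Hence $\liminf|y^k|\ge1$.

Thus the field (20) is smooth near the cluster set. By [1], each cluster point lies on a solution of (20) that remains in the cluster set for all $t\in R$. Along it $|y|'=1-|y|$, so boundedness forces $|y|=1$ and $\dot y=iy$. The only solution of the second equation that is bounded on $R$ is then $w=(1+i)y/(2+i)$. Consequently $|y-2w|=1/\sqrt5$ at every cluster point. □

## 6 Concluding remarks

Among smoothly closed classes, path differentiability is exactly what the method needs. There is also no intermediate behavior: on such a class, the existence of one stationary cluster point for every bounded run already implies the whole of property (C). That property cannot be strengthened to stationarity of all cluster points, by the examples of Ríos-Zertuche [12].

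All runs constructed here are bounded. They are therefore unchanged by projection on a sufficiently large ball, and the converse statements apply equally to the projected method of [9]. We have not characterized the admissible nonconvex feasible sets.

The three constructions have different restrictions, and we have not combined their advantages in one objective. In particular, Theorem 5.1 does not cover unbounded noise, and we do not know whether its function $Q$ can be taken generalized differentiable. By Theorem 4.1 and Proposition 4.1, four copies of $f$ always suffice in the deterministic case and one does not. Whether two or three suffice remains open.
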